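\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\M}{\mathcal M}
\newcommand{\n}{\mathfrak n}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\OM}{\mathrm{OM}}

\title{Decomposition by income brackets:\\ An axiomatic approach without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a population made of two nonoverlapping income brackets with known shares. We call a finite system of statistics decomposable if its values on the brackets determine its value on the population, and its values on the population and on one bracket determine its value on the other. We work with compactly supported distributions, and the only regularity we assume is weak continuity on compact income ranges. We prove that every decomposable system of $d$ statistics is a function of finitely many product moments of the order statistics of at most $d$ independent draws. Conversely, every finite family of such moments belongs to a decomposable system. The conclusion fails if only the passage from brackets to population is required. For positive incomes and systems that are consistent with changes of the currency unit, we obtain a complete classification, up to relabeling, in terms of two matrices. If the system is also consistent with shifts of income, then either $d-1$ draws suffice or it is the system of expected maxima underlying the higher-order Gini indices. The proof builds a locally compact group from the brackets and applies the solution of Hilbert's fifth problem.
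\end{abstract}

\section{Introduction}\label{sec:1}

Data on income and wealth are often released by brackets, with a few statistics for each bracket. The Gini deviation $\GD(X)=\frac12\E[|X-X'|]$, where $X'$ is an independent copy of $X$, suits such data. If all incomes under a distribution $F$ lie below all incomes under $G$, and the means are $m_F$ and $m_G$, then
\begin{equation}\label{eq:gini}
\GD(pF+(1-p)G)=p^2\GD(F)+(1-p)^2\GD(G)+p(1-p)(m_G-m_F).
\end{equation}
The pair (mean, $\GD$) can therefore be aggregated over brackets. The formula can also be solved for either bracket, so that a top group can be removed from a population as easily as it is added. Formulas of this kind are used to correct survey-based Gini coefficients for missing top incomes (\citet{A11}).

Which statistics can be decomposed is a classical question in inequality measurement. \citet{B79} and \citet{S80} studied additive decompositions over arbitrary subgroups. \citet{S84} required only that the index be computable from the size, mean and index of each subgroup. Without assuming differentiability, he showed that this leaves the monotone transforms of additively decomposable indices, which in the scale-invariant case are the generalized entropies. \citet{E88} restricted the requirement to nonoverlapping subgroups and obtained the Gini coefficient as a further solution. An older relative of these results is the Kolmogorov--Nagumo--de Finetti characterization of quasi-arithmetic means (see \citet{HLP34}). For a recent axiomatic decomposition of the Gini coefficient over overlapping groups, see \citet{HS26}.

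The characterizations above allow one or two statistics per group besides its size. Two are too few for the higher-order Gini deviations
\[
\GD_n(X)=\frac1n\E[X_{n:n}-X_{1:n}],\qquad n\ge2,
\]
where $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics of $n$ independent copies of $X$. \citet{HWW25} characterized the linear combinations of these functionals by symmetry, comonotonic additivity, a continuity axiom and \emph{sample representability}. The last axiom states that the index has the form $\E[f(X_1,\dots,X_n)]$ for independent copies $X_1,\dots,X_n$ of $X$. It prescribes a functional form, and one would like to derive it from an economic requirement.

We show that decomposability by brackets is such a requirement. We allow any finite number $d$ of statistics, assume that they are weakly continuous on compact income ranges, and ask that brackets can be both added and removed, as in \eqref{eq:gini}. Theorem \ref{th:main} shows that, on compactly supported distributions, the statistics are then functions of finitely many moments
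\begin{equation}\label{eq:product}
\E[\varphi_1(X_{1:k})\varphi_2(X_{2:k})\cdots\varphi_k(X_{k:k})],
\end{equation}
with continuous $\varphi_i$ and $k\le d$. We assume no differentiability, monotonicity or invariance, and nothing about the form of the aggregation rule. Independent sampling does not appear in the axioms. Theorem \ref{th:scale} adds consistency with changes of the currency unit and describes all solutions for every $d$. The case $d=2$, with the mean as one statistic, is a version of Ebert's theorem.

The difficulty is that brackets cannot be reordered. The resulting algebraic structure is noncommutative, and with continuity alone there is nothing to differentiate. We show that it lies inside a nilpotent Lie group. The closest results of this type concern cancellative semigroups on manifolds; see \citet{BH87} and the survey of \citet{H94}. They do not apply here, because our product is only partially defined and the range of the statistics is not assumed to be a manifold. To replace invariance of domain we use top-dimensional cohomology, in the spirit of the inner points of \citet{LM70}. Two other steps adapt known ideas: a group of fractions can be topologized through open translations (see \citet{LLZ98}), and contracting automorphisms force nilpotency (see \citet{Si86}).

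Section \ref{sec:2} introduces ordered moments, and Section \ref{sec:3} presents the axioms and the two characterizations. Section \ref{sec:4} treats systems of two or three statistics and locates the higher-order Gini indices within the classification. Section \ref{sec:5} concludes. The proofs are collected in Appendix \ref{sec:proofs}.

\section{Systems of statistics and ordered moments}\label{sec:2}

Fix an open interval $I\subseteq\R$ of incomes. For an interval $J\subseteq I$, let $\M_J$ be the set of distributions whose support is a compact subset of $J$, and put $\M=\M_I$. We write $F\preceq G$ if $\max\operatorname{supp}F\le\min\operatorname{supp}G$.

A \emph{system} is a mapping $S:\M\to\R^d$ with $d\ge1$, and $S(X)$ is its value at the distribution of $X$. A mapping $\rho$ on $\M$ is a \emph{function of} $S$ if $S(F)=S(F')$ implies $\rho(F)=\rho(F')$. Two systems are \emph{equivalent} if each is a function of the other. They are \emph{equivalent on $J$} if this holds for their restrictions to $\M_J$.

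A \emph{product moment of order $k$} is a functional of the form \eqref{eq:product} with continuous $\varphi_i:I\to\R$. It is convenient to arrange product moments in matrices. For a continuous function $N$ from an interval to the real square matrices of some size, define the \emph{ordered moments}
\[
\OM^N_k(X)=\E[N(X_{1:k})N(X_{2:k})\cdots N(X_{k:k})],\qquad k\ge1,
\]
and let $\OM_0^N$ be the identity matrix. Each entry of $\OM^N_k$ is a sum of product moments of order $k$. Conversely, \eqref{eq:product} is the upper right entry of $\OM_k^N$ when $N$ has superdiagonal $(\varphi_1,\dots,\varphi_k)$ and zeros elsewhere.

If $F\preceq G$, then conditioning on the number of draws that come from $F$ gives
\begin{equation}\label{eq:chen}
\OM_k^N(pF+(1-p)G)=\sum_{j=0}^k\binom kj p^j(1-p)^{k-j}\,\OM_j^N(F)\,\OM^N_{k-j}(G).
\end{equation}
This is a form of the identity of \citet{C57} for iterated integrals.

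\begin{example}\label{ex:max}
Let $N(x)$ be the $(d+1)\times(d+1)$ matrix with superdiagonal $(1,\dots,1,x)$ and zeros elsewhere. For $k\le d$, the only nonconstant entry of $\OM_k^N$ is $\E[X_{k:k}]$. Thus $(\OM_1^N,\dots,\OM_d^N)$ is equivalent to the \emph{system of expected maxima}
\begin{equation}\label{eq:max}
(\E[X_{1:1}],\E[X_{2:2}],\dots,\E[X_{d:d}]).
\end{equation}
By inclusion--exclusion, $\GD_2,\dots,\GD_d$ are linear combinations of its components.
\end{example}

\section{An axiomatic framework for decomposable systems}\label{sec:3}

\subsection{Axioms of decomposition}

Our main result uses two axioms.
\begin{enumerate}
\item[{[D1]}] Continuity: $S$ is continuous with respect to weak convergence on $\M_K$ for every compact interval $K\subset I$.
\item[{[D2]}] Decomposability: For $p\in(0,1)$ and $F,F',G\in\M$ such that $F,F'\preceq G$ or $G\preceq F,F'$,
\[
S(F)=S(F')\iff S(pF+(1-p)G)=S(pF'+(1-p)G).
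\]
\end{enumerate}
The forward implication in [D2] says that a bracket affects the statistics of the population only through its share and its own statistics. The backward implication says that a change in the statistics of one bracket is visible in those of the population. It is a vector counterpart of the usual requirement that overall inequality be strictly increasing in the inequality of each subgroup.

For $I=(0,\infty)$ we also consider two consistency axioms.
\begin{enumerate}
\item[{[D3]}] Scale consistency: $S(X)=S(Y)$ implies $S(cX)=S(cY)$ for all $c>0$.
\item[{[D4]}] Location consistency: $S(X)=S(Y)$ implies $S(X+c)=S(Y+c)$ for all $c>0$.
\end{enumerate}
Axiom [D3] holds whenever each statistic is homogeneous of some degree, for instance when $S$ consists of the mean and several relative inequality indices. Axioms [D2]--[D4] are preserved under equivalence.

\subsection{Axiomatic characterization}

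\begin{theorem}\label{th:main}
Suppose that $S:\M\to\R^d$ satisfies {\rm[D1]} and {\rm[D2]}.
\begin{enumerate}
\item[(i)] The interval $I$ is the union of finitely many relatively closed intervals, on each of which $S$ is equivalent to $(\OM^N_1,\dots,\OM^N_d)$ for some continuous matrix function $N$.
\item[(ii)] On all of $\M$, the system $S$ is a function of finitely many product moments of order at most $d$.
\end{enumerate}
Conversely, every finite family of product moments is contained in a system satisfying {\rm[D1]} and {\rm[D2]}. Hence an index is a function of such a system if and only if it is a function of finitely many product moments.
\end{theorem}

The proof of (i) has three steps. First, on a suitable income range, the values of the statistics contain open sets on which adding a bracket is an open mapping. Second, these sets give local charts for a group, which is a Lie group by the Gleason--Montgomery--Zippin theorem. Third, changes of the population size act on the group as dilations and make it nilpotent. Its number of steps bounds the number of draws needed in \eqref{eq:product}.

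The backward implication in [D2] cannot be removed from Theorem \ref{th:main}.

\begin{example}\label{ex:counter}
Let $I=\R$ and $S(X)=(\E[\sin X],R(X))$, where $R(X)=\sup_{t\in\R}\E[\mathbf 1_{\{X\le t\}}\sin X]$. This system satisfies [D1] and the forward implication in [D2]. However, $R$ is not a function of finitely many sample representable functionals. The details are in Appendix \ref{sec:rest}.
\end{example}

Under scale consistency a single interval suffices in (i), and $N$ can be identified. For a square matrix $A$, write $x^A=\exp(A\log x)$.

\begin{theorem}\label{th:scale}
Let $I=(0,\infty)$, and suppose that $S:\M\to\R^d$ satisfies {\rm[D1]}. Then $S$ satisfies {\rm[D2]} and {\rm[D3]} if and only if it is equivalent to $(\OM_1^N,\dots,\OM_d^N)$ with
\[
N(x)=x^ABx^{-A}
\]
for some real square matrices $A$ and $B$. In that case $S$ is also equivalent to $X\mapsto\E[f(X_1,\dots,X_d)]$ for a continuous function $f:I^d\to\R^d$, where $X_1,\dots,X_d$ are independent copies of $X$.
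\end{theorem}

The entries of $x^ABx^{-A}$ are linear combinations of the functions $x^\alpha(\log x)^j$ with complex $\alpha$. Order one gives the generalized entropies and the variance of logarithms, and order two gives the Gini coefficient. By the last statement of the theorem, the $d$ statistics can be relabeled so that each is sample representable, with no increase in their number.

\begin{remark}
\citet{HWW25} showed that $\GD_n$ minimizes the expectation of a score that depends on $n$ observations. The analogous property, with $d$ observations, holds for every system in Theorem \ref{th:scale}. Indeed, let $\Psi$ be the injection on $S(\M)$ with $\Psi(S(X))=\E[f(X_1,\dots,X_d)]$. Then $S(X)$ is the unique minimizer of $\E[\|\Psi(s)-f(X_1,\dots,X_d)\|^2]$ over $s\in S(\M)$.
\end{remark}

\section{Consequences for the Gini indices}\label{sec:4}

\subsection{Systems of two or three statistics}

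Put $g_0(x)=\log x$, $g_1(x)=x\log x$, and $g_\alpha(x)=x^\alpha$ for all other $\alpha\in\R$. Given the mean, $\E[g_\alpha(X)]$ carries the same information as the generalized entropy index with parameter $\alpha$. A space of functions is \emph{scale invariant} if it is preserved by $\varphi\mapsto\varphi(c\,\cdot)$ for all $c>0$.

\begin{proposition}\label{prop:small}
Let $I=(0,\infty)$. Suppose that $S:\M\to\R^d$ satisfies {\rm[D1]--[D3]} and that its first component is the mean. If $d=2$, then $S$ is equivalent to $\E[X]$, to $(\E[X],\E[g_\alpha(X)])$ for some $\alpha$, or to $(\E[X],\GD(X))$. If $d=3$, the only further possibilities are:
\begin{enumerate}
\item[(a)] $(\E[X],\E[\varphi(X)],\E[\psi(X)])$, where $\operatorname{span}\{1,x,\varphi,\psi\}$ is scale invariant;
\item[(b)] $(\E[X],\E[g_\alpha(X)],\E[\varphi(X_{1:2})\psi(X_{2:2})])$, where $\varphi$ and $\psi$ span a scale-invariant plane in $\operatorname{span}\{1,x,g_\alpha\}$;
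\item[(c)] $(\E[X],\GD(X),\E[X_{3:3}])$;
\item[(d)] $(\E[X],\GD(X),\E[X_{1:3}X_{2:3}])$.
\end{enumerate}
\end{proposition}

\subsection{Higher-order Gini deviations}

By Theorem \ref{th:main}, a system of $d$ statistics never needs more than $d$ draws. Under both consistency axioms, only one system can need all of them. This singles out the expected maxima without assuming comonotonic additivity or sample representability.

\begin{theorem}\label{th:gini}
Let $I=(0,\infty)$ and $d\ge2$, and suppose that $S:\M\to\R^d$ satisfies {\rm[D1]--[D4]}. Then $S$ is equivalent to $(\OM^N_1,\dots,\OM^N_{d-1})$ for some $N$, or to the system \eqref{eq:max} of expected maxima.
\end{theorem}

For comonotonic additive indices we can count the statistics exactly. Recall that a function $h:[0,1]\to\R$ of bounded variation with $h(0)=0$ defines the signed Choquet integral
\[
\rho_h(F)=\int_0^\infty h(1-F(x))\,\mathrm dx+\int_{-\infty}^0\big(h(1-F(x))-h(1)\big)\,\mathrm dx.
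\]

\begin{proposition}\label{prop:choquet}
Let $I$ be $\R$ or $(0,\infty)$, and let $h$ be continuous. Then $\rho_h$ is a function of a system of $d$ statistics satisfying {\rm[D1]} and {\rm[D2]} if and only if $h$ is a polynomial of degree at most $d$.
\end{proposition}

The functional $\GD_n$ corresponds to $h_n(t)=(1-t^n-(1-t)^n)/n$, so it needs exactly $2\lfloor n/2\rfloor$ statistics per bracket. The functions $h_n$ span the polynomials with $h(0)=0$ and $h(t)=h(1-t)$; see the proof of Theorem 1 of \citet{HWW25}. Among symmetric signed Choquet integrals with continuous $h$, decomposability therefore selects the same family as sample representability. Top income shares and Gini coefficients of noninteger order are not functions of any system satisfying [D1] and [D2], since appending the mean to such a system preserves both axioms.

\section{Conclusion}\label{sec:5}

Continuous statistics that allow income brackets to be added and removed are functions of finitely many product moments of order statistics. With scale consistency, they are exactly the relabelings of the ordered moments of $x^ABx^{-A}$. Generalized entropies and higher-order Gini indices thus belong to one family, and sample representability follows, up to relabeling, from decomposability.

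Our results concern compactly supported distributions, and [D1] is stronger than continuity in incomes for a fixed population size. Example \ref{ex:counter} shows that the forward implication in [D2] is not enough for Theorem \ref{th:main}. We do not know whether it is enough in the presence of [D3].

\appendix
\section{Proofs}\label{sec:proofs}

In Appendices \ref{sec:product}--\ref{sec:group}, the system $S:\M\to\R^d$ satisfies [D1] and [D2].

\subsection{A partial product of brackets}\label{sec:product}

The letters $K$ and $L$ denote compact subintervals of $I$, and $K\le L$ means $\max K\le\min L$. Let $W_K$ be the set of finite nonnegative measures on $K$ with the weak topology, and let $|\mu|$ be the mass of $\mu$. Define $T(0)=0$ and
\[
T(\mu)=\big(|\mu|,\,|\mu|\,S(\mu/|\mu|)\big)\in\R^{d+1},\qquad C_K=T(W_K).
\]
By [D1], $S$ is bounded on $\M_K$, so $T$ is continuous on $W_K$. It is proper, because its first coordinate is the mass. Hence $C_K$ is a closed cone and $T:W_K\to C_K$ is a quotient map. Since $W_K$ is locally path-connected, so is $C_K$.

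Axiom [D2] says that, for $\mu,\mu'\in W_K$ and $\nu\in W_L$ with $K\le L$ or $L\le K$,
\begin{equation}\label{eq:cancel}
T(\mu)=T(\mu')\iff T(\mu+\nu)=T(\mu'+\nu).
\end{equation}
For $K\le L$, $\mu\in W_K$ and $\nu\in W_L$, define the product of $u=T(\mu)$ and $v=T(\nu)$ by $uv=T(\mu+\nu)$. It depends only on $u$ and $v$. Indeed, take a second choice $\mu'\in W_{K'}$, $\nu'\in W_{L'}$ with $K'\le L'$, and assume by symmetry that $\max K\le\max K'$. Then \eqref{eq:cancel} gives $T(\mu+\nu)=T(\mu+\nu')=T(\mu'+\nu')$.

The product is continuous on $C_K\times C_L$ because $T\times T$ is proper. It is injective in each factor by \eqref{eq:cancel}. It is associative for three ordered intervals, has $0$ as its identity, and satisfies $(\lambda u)(\lambda v)=\lambda(uv)$ for scalars $\lambda>0$.

\subsection{A substitute for invariance of domain}

Let $H_c^k$ denote \v Cech cohomology with compact supports and integer coefficients. We use the following standard facts for locally compact subsets $Y$ of $\R^{d+1}$; see \citet[Chapter II]{Br97}.
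\begin{enumerate}
\item[(H1)] For $V$ open in $Y$, the sequence $H_c^k(V)\to H_c^k(Y)\to H_c^k(Y\setminus V)\to H_c^{k+1}(V)$ is exact.
\item[(H2)] For any compact Hausdorff pair $(P,P')$, the group $H_c^k(P\setminus P')$ is the \v Cech group $H^k(P,P')$. Homotopic maps of pairs induce the same homomorphism.
\item[(H3)] A class in $H_c^k(Y)$ that vanishes on the intersection of a chain of closed subsets of $Y$ vanishes on one of them.
\item[(H4)] $H_c^k(Y)=0$ for $k>d+1$.
\end{enumerate}

Let $r(K)\le d+1$ be the largest $k$ such that $H_c^k(Y)\ne0$ for some bounded locally compact $Y\subseteq C_K$. For an open interval $J=(a,b)\subseteq I$, let $r(J)$ be the maximum of $r(K)$ over $K\subset J$. Call $J$ \emph{saturated} if $r((c,b))=r(J)$ for all $c\in J$. The integer $r((a,b))$ is monotone in $a$, so every $b\in I\cup\{\sup I\}$ is the right endpoint of a saturated interval.

Until the end of Appendix \ref{sec:group}, we fix a saturated interval $J$, put $r=r(J)$, and take all compact intervals inside $J$.

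A \emph{membrane} is a bounded locally compact subset $Z$ of some $C_K$ that carries a nonzero class $\alpha\in H_c^r(Z)$ vanishing on every proper relatively closed subset. Its closure $\bar Z$ and the set $\partial Z=\bar Z\setminus Z$ are compact. We record two observations.
\begin{itemize}
\item A continuous injection $\bar Z\to C_L$ maps $Z$ onto a membrane.
\item For every $K$ there is $L\ge K$ such that $C_L$ contains a membrane. Indeed, saturation gives $L\ge K$ and a bounded locally compact $Y\subseteq C_L$ with a nonzero class in $H_c^r(Y)$. By (H3) and Zorn's lemma, there is a minimal closed subset of $Y$ on which this class is nonzero.
\end{itemize}

\begin{lemma}\label{lem:stable}
Let $Z$ be a membrane and $z\in Z$. Let $f_t:\bar Z\to C_L$, $t\in[0,1]$, be a homotopy such that $f_0$ is injective and $f_0(z)\notin f_t(\partial Z)$ for all $t$. Then $f_0(z)\in f_1(\bar Z)$.
\end{lemma}

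\begin{proof}
Suppose not. Choose a bounded open neighborhood $U$ of $f_0(z)$ in $C_L$ that misses the compact set $f_1(\bar Z)\cup\bigcup_tf_t(\partial Z)$. The set $V=f_0^{-1}(U)$ is a nonempty open subset of $Z$. By (H1), the class $\alpha$ of the membrane is the image of some $\beta\in H_c^r(V)$.

The map $f_0$ is a homeomorphism from $V$ onto a closed subset of $U$, and $H_c^{r+1}(U\setminus f_0(V))=0$ by the choice of $r$. By (H1) again, $\beta=f_0^*\gamma$ for some $\gamma\in H_c^r(U)$.

Let $U^+=U\cup\{\infty\}$ be the one-point compactification, and let $\chi:C_L\to U^+$ send the complement of $U$ to $\infty$. Then $\chi f_t$ is a homotopy of maps $(\bar Z,\partial Z)\to(U^+,\infty)$. We have $(\chi f_0)^*\gamma=\alpha\ne0$, whereas $\chi f_1$ is identically $\infty$. This contradicts (H2).
\end{proof}

\begin{lemma}\label{lem:division}
The following statements hold.
\begin{enumerate}
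\item[(i)] Let $Z\subseteq C_L$ be a membrane and $q\in Z$, and let $u_j\to u$ and $u_j'\to u$ in $C_K$. If $K\le L$, then for large $j$ there are $q_j\in Z$ with $u_jq=u_j'q_j$ and $q_j\to q$. If $L\le K$, the same holds with $qu_j=q_ju_j'$.
\item[(ii)] A membrane is open in every $C_K$ that contains it.
\item[(iii)] For $u,u'\in C_K$ there are $L\ge K$ and $v,v'\in C_L$ with $uv=u'v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two cases are symmetric, so let $K\le L$. By cancellation, $uq\notin u\,\partial Z$. As $\partial Z$ is compact, $u$ has a path-connected neighborhood $U$ in $C_K$ such that $Uq$ and $U\partial Z$ are disjoint. For large $j$, take a path $w_t$ in $U$ from $u_j$ to $u_j'$. Lemma \ref{lem:stable}, applied to $f_t(z)=w_tz$, gives $q_j\in\bar Z$ with $u_jq=u_j'q_j$. Every limit point $q'$ of $(q_j)$ satisfies $uq=uq'$. Hence $q_j\to q$, and $q_j\in Z$ eventually.

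(ii) Let $Z\subseteq C_K$ be a membrane, let $p\in Z$, and let $u_j\to p$ in $C_K$. Choose $L\ge K$, a membrane $Z'\subseteq C_L$ and $q\in Z'$. By (i) for $Z'$, we have $u_jq=pq_j$ for large $j$, with $q_j\to q$ in $C_L$. By (i) for $Z$, we have $pq_j=p_jq$ with $p_j\in Z$ for large $j$. Cancelling $q$ gives $u_j=p_j\in Z$.

(iii) Take $L$, $Z'$ and $q$ as in (ii). Both $u/j$ and $u'/j$ tend to $0$, so (i) gives $(u/j)q=(u'/j)q_j$ for some $j$. Multiplying by the scalar $j$ gives $u(jq)=u'(jq_j)$.
\end{proof}

\subsection{The Lie group}\label{sec:group}

Let $C=\bigcup_{K\subset J}C_K$. Let $\G$ be the group with one generator for each element of $C$ and one relation for each product $uv$ with $u\in C_K$, $v\in C_L$ and $K\le L$. Denote its identity by $e$.

\begin{lemma}\label{lem:group}
The natural map $C\to\G$ is injective. The group $\G$ can be made a connected Lie group of dimension at most $d+1$ with the following properties.
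\begin{enumerate}
\item[(i)] Every membrane is open in $\G$ and inherits its Euclidean topology. Every inclusion $C_K\to\G$ is continuous.
\item[(ii)] A product-preserving map from $C$ to a topological group that is continuous on each $C_K$ extends uniquely to a continuous homomorphism on $\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Injectivity.} Form the category whose objects are the points of $J$ and whose morphisms from $s$ to $t\ge s$ are the elements of $C_{[s,t]}$, composed by the product. It is cancellative on both sides. By Lemma \ref{lem:division}(iii), any two morphisms with the same source have a common right multiple. Ore's theorem states that a category with these properties embeds in a groupoid; see \citet[Section II.3]{D15}.

Fix $o\in J$. Let $z_s$ be the morphism $0$ from $o$ to $s$ if $o\le s$, and the inverse of the morphism $0$ from $s$ to $o$ otherwise. For $u\in C_{[s,t]}$, the loop $z_suz_t^{-1}$ does not change when $[s,t]$ is enlarged. This gives an injective product-preserving map from $C$ to the group of loops at $o$. It factors through $\G$, so we may regard $C$ as a subset of $\G$.

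\underline{Topology.} For a membrane $Z$ and $p\in Z$, let $\mathcal N$ be the filter on $\G$ generated by the sets $Vp^{-1}$, where $V$ is a neighborhood of $p$ in $Z$. We claim that $\mathcal N$ does not depend on $(Z,p)$. Given another pair $(Z',p')$, choose $K$ with $Z,Z'\subseteq C_K$. Lemma \ref{lem:division}(iii) gives $L\ge K$ and $v,v'\in C_L$ with $pv=p'v'$. If $K'\supseteq K\cup L$, then the membranes $Zv$ and $Z'v'$ are both open neighborhoods of this point in $C_{K'}$. Since $Vp^{-1}=(Vv)(pv)^{-1}$, and likewise for $(Z',p')$, the claim follows.

Next, $\mathcal N$ is invariant under conjugation. For $u\in C_K$, take a membrane $Z'\subseteq C_L$ with $L\ge K$ and a point $q\in Z'$. Then $uZ'$ is a membrane and $u(Vq^{-1})u^{-1}=(uV)(uq)^{-1}$. Hence $u\mathcal Nu^{-1}=\mathcal N$, and such $u$ generate $\G$.

The filter has a countable base, so we can check products and inverses with sequences. Fix membranes $Z\subseteq C_K$ and $Z'\subseteq C_L$ with $K\le L$, and points $p\in Z$ and $q\in Z'$. Let $g_j,g_j'\to e$ along $\mathcal N$. For large $j$ we can write
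\[
g_j=p_jp^{-1},\qquad g_j'=p(q_jq^{-1})p^{-1},
\]
with $p_j\to p$ in $Z$ and $q_j\to q$ in $Z'$. The points $p_jq_j$ tend to $pq$ and eventually lie in the membrane $Zq$, by Lemma \ref{lem:division}(ii). Thus $g_jg_j'=(p_jq_j)(pq)^{-1}\to e$. Also, Lemma \ref{lem:division}(i) gives $\tilde q_j\to q$ in $Z'$ with $pq=p_j\tilde q_j$. Thus $g_j^{-1}=p(\tilde q_jq^{-1})p^{-1}\to e$.

It follows that $\mathcal N$ is the neighborhood filter of $e$ for a group topology. This topology is Hausdorff because $\bigcap\mathcal N=\{e\}$. By the independence of $\mathcal N$ from $(Z,p)$, each membrane is open and has its Euclidean topology. With $K$, $Z'$ and $q$ as above, the map $u\mapsto uq$ is continuous from $C_K$ to $\G$, because each value $uq$ lies in the open membrane $uZ'$. Such $Z'$ exists for every $K$, which proves (i). A homomorphism that is continuous on a nonempty open set is continuous, which proves (ii).

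\underline{Lie structure.} The group $\G$ is generated by the connected sets $C_K\ni e$, so it is connected. By (i) and Lemma \ref{lem:division}(ii), it is locally compact, locally connected and of dimension at most $d+1$. A locally compact, locally connected, finite-dimensional Hausdorff group is a Lie group (\citet{G52}; \citet[Chapter IV]{MZ55}).
\end{proof}

\begin{lemma}\label{lem:nilpotent}
There are a finite-dimensional graded algebra $\mathcal A=\R\oplus\mathcal A_1\oplus\dots\oplus\mathcal A_n$ with $n\le d$ and a continuous map $\xi:J\to\mathcal A_1$ with the following properties. The values of $\xi$ generate a Lie algebra $\n=\n_1\oplus\dots\oplus\n_n$ with $\dim\n\le d+1$ and all $\n_k\ne0$. There is an isomorphism of Lie groups $\G\to\exp\n$ that sends $T(\mu)$ to
\begin{equation}\label{eq:pi}
\pi(\mu)=\sum_{k=0}^n\frac{|\mu|^k}{k!}\,\OM_k^\xi(\mu/|\mu|),\qquad \pi(0)=1.
\end{equation}
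In particular, $S$ is equivalent on $J$ to $(\OM_1^N,\dots,\OM_d^N)$, where $N(x)$ is the matrix of left multiplication by $\xi(x)$ on $\mathcal A$.
\end{lemma}

\begin{proof}
Let $\delta_x$ be the unit mass at $x$. The map $s\mapsto T(s\delta_x)$ is a continuous one-parameter semigroup in $\G$, so it equals $\exp_\G(s\xi(x))$ for some $\xi(x)$ in the Lie algebra of $\G$. It is jointly continuous in $(s,x)$. Taking logarithms for small $s$, uniformly for $x$ in a compact interval, shows that $\xi$ is continuous.

By Lemma \ref{lem:group}(ii), the map $u\mapsto\lambda u$ extends to an automorphism $D_\lambda$ of $\G$ for each $\lambda>0$. Its differential multiplies $\xi(x)$ by $\lambda$. Hence it multiplies the span $\n_k$ of the Lie brackets of $k$ values of $\xi$ by $\lambda^k$. The spaces $\n_k$ are therefore independent, and $\n_{k+1}=[\n_1,\n_k]$. Let $n$ be the last index with $\n_n\ne0$. If $n\ge2$, then $\dim\n_1\ge2$, so $n+1\le\dim\n\le d+1$. Thus $n\le d$ in all cases.

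Let $\mathcal A$ be the universal enveloping algebra of $\n$ modulo the terms of degree greater than $n$. It contains $\n$ by the Poincar\'e--Birkhoff--Witt theorem. The set $\exp\n$ is a closed, simply connected group in $\mathcal A$, and $\theta(\exp\zeta)=\exp_\G\zeta$ defines a continuous homomorphism $\theta:\exp\n\to\G$. If $\exp_\G\zeta=e$ with $\zeta\in\n$, then $\exp_\G(\mathrm dD_\lambda\zeta)=e$ for all $\lambda$. Since $\mathrm dD_\lambda\zeta\to0$ as $\lambda\downarrow0$, we get $\zeta=0$. So $\theta$ is injective.

By \eqref{eq:chen}, $\pi(\mu+\nu)=\pi(\mu)\pi(\nu)$ when $\mu$ lies to the left of $\nu$. Moreover $\pi(s\delta_x)=\exp(s\xi(x))$. Therefore $\pi(\mu)\in\exp\n$ and $T(\mu)=\theta(\pi(\mu))$ for finitely supported $\mu$. By continuity the same holds on every $W_K$. Since $C$ generates $\G$, the map $\theta$ is onto, and hence is an isomorphism of Lie groups. The last assertion holds because $\OM_k^\xi$ lies in $\mathcal A_k$ and vanishes for $k>n$.
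\end{proof}

\subsection{Proofs of the characterizations}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Call an interval \emph{good} if $S$ is equivalent on it to $(\OM_1^N,\dots,\OM_d^N)$ for some continuous $N$ on that interval. Subintervals of good intervals are good, and saturated intervals are good by Lemma \ref{lem:nilpotent}. In particular, some $[c,\sup I)$ is good.

Let $b\in I$. We show that some $[c,b]$ with $c<b$ is good. Take a saturated interval $J=(a,b)$ and identify its group $\G$ with $\exp\n$. Choose $K\subset J$, a membrane $Z\subseteq C_K$, and $\kappa\in W_K$ with $p=T(\kappa)\in Z$. Put $c=\max K$. Let $Q\subseteq Z$ be a compact neighborhood of $p$, and let $Q'\subseteq Q\setminus\{p\}$ be its boundary in $\G$. The set $Q'$ is compact in $\R^{d+1}$. By continuity of $T$ on $W_{[\min K,b]}$, there is $\epsilon>0$ such that $T(\kappa+\mu)\notin Q'$ for all $\mu$ in
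\[
W^\epsilon=\{\mu\in W_{[c,b]}:|\mu|\le\epsilon\}.
\]
If $\mu\in W^\epsilon$ has compact support in $[c,b)$, then $s\mapsto T(\kappa+s\mu)$, $s\in[0,1]$, is a path in $\G$ that starts at $p$ and avoids $Q'$. It therefore stays in $Q$. Such $\mu$ are dense in $W^\epsilon$, so $T(\kappa+\mu)\in Q$ for all $\mu\in W^\epsilon$.

Consequently $\Pi(\mu)=p^{-1}T(\kappa+\mu)$ defines a continuous map $W^\epsilon\to\G$, equal to $\pi$ on a dense subset. The formula $\xi(x)=\epsilon^{-1}\log\Pi(\epsilon\delta_x)$ extends $\xi$ continuously to $b$. With this extension in \eqref{eq:pi}, we have $\Pi=\pi$ on all of $W^\epsilon$. For $F,F'\in\M_{[c,b]}$, \eqref{eq:cancel} now gives
\[
S(F)=S(F')\iff T(\kappa+\epsilon F)=T(\kappa+\epsilon F')\iff\pi(\epsilon F)=\pi(\epsilon F').
\]
Thus $[c,b]$ is good.

The system $X\mapsto S(-X)$ on $-I$ also satisfies [D1] and [D2]. Apply the above to it and transpose the matrices, which reverses the order of the factors. This shows that some $(\inf I,c]$ is good, and that every $b\in I$ is the left endpoint of a nondegenerate compact good interval. By compactness, finitely many points $c_1<\dots<c_m$ cut $I$ into relatively closed good intervals $I_0,\dots,I_m$.

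(ii) We first show that $S(X)$ is determined by $S(X\wedge c)$ and $S(X\vee c)$ for each $c\in I$. Suppose that these two values agree for distributions $\mu$ and $\nu$. Write $\mu=\mu_1+\mu_2$ and $\nu=\nu_1+\nu_2$, where the index $1$ denotes restriction to $(-\infty,c]$. We may assume that $s=|\nu_1|-|\mu_1|\ge0$. The hypothesis reads
\[
T(\mu_1+|\mu_2|\delta_c)=T(\nu_1+|\nu_2|\delta_c),\qquad T(|\mu_1|\delta_c+\mu_2)=T(|\nu_1|\delta_c+\nu_2).
\]
Cancellation gives $T(\mu_1+s\delta_c)=T(\nu_1)$ and $T(\mu_2)=T(s\delta_c+\nu_2)$. Hence $T(\mu)=T(\mu_1+s\delta_c+\nu_2)=T(\nu)$.

Let $P_j(x)$ be the point of $I_j$ nearest to $x$. By induction, $S(X)$ is determined by the values $S(P_j(X))$, $j=0,\dots,m$. Let $N_j$ be the matrix function for $I_j$. As $P_j$ is continuous and nondecreasing, $S(P_j(X))$ is a function of the ordered moments $\OM_k^{N_j\circ P_j}(X)$, $k\le d$. This proves (ii).

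\underline{Converse.} For any $N$ and $m$, the system $(\OM_1^N,\dots,\OM_m^N)$ satisfies [D1], because its kernels are continuous. Formula \eqref{eq:chen} gives the forward implication in [D2]. In that formula, $\OM_k^N(F)$ and $\OM_k^N(G)$ have the nonzero scalar coefficients $p^k$ and $(1-p)^k$. Induction on $k$ then gives the backward implication. A block-diagonal $N$ with one superdiagonal block for each given product moment completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scale}]
\underline{Sufficiency.} We have just checked [D2]. Axiom [D3] follows from $\OM_k^N(cX)=c^A\OM_k^N(X)c^{-A}$.

\underline{Necessity.} By [D3], multiplying incomes by $c$ induces a product-preserving map $\sigma_c$ on the values of $T$. Since $T$ is a quotient map, $\sigma_c$ is a homeomorphism from $C_K$ to $C_{cK}$, with inverse $\sigma_{1/c}$. Hence $r(cK)=r(K)$, and $I$ itself is saturated. Apply Lemmas \ref{lem:group} and \ref{lem:nilpotent} with $J=I$.

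Each $\sigma_c$ extends to an automorphism of $\G$ whose differential sends $\xi(x)$ to $\xi(cx)$. These differentials preserve the grading of $\n$, so they extend to automorphisms of $\mathcal A$. They form a one-parameter group, which is continuous because $\xi$ is continuous and its values generate $\mathcal A$. So they equal $c^A$ for a linear map $A$ on $\mathcal A$. If $B$ is left multiplication by $\xi(1)$, then left multiplication by $\xi(x)$ is $x^ABx^{-A}$.

Finally, $S$ is equivalent to $F\mapsto\log\pi(F)\in\n$. The component in $\n_k$ is a linear combination of products $\OM^\xi_{k_1}\cdots\OM^\xi_{k_j}$ with $k_1+\dots+k_j=k$. It is therefore the expectation of a continuous function of $k\le d$ independent copies. The mass extends to a continuous homomorphism $\G\to\R$. Its differential is a linear functional on $\n$ that equals $1$ at every $\log\pi(F)$. Omitting this constant coordinate leaves at most $d$ coordinates, and they give $f$.
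\end{proof}

\subsection{Remaining proofs}\label{sec:rest}

In the next two proofs we keep the notation of the proof of Theorem \ref{th:scale} and use three observations.

First, let $V$ be the space of functions $x\mapsto\ell(\xi(x))$ with $\ell\in\n_1^*$. It has dimension $\dim\n_1$, is scale invariant, and contains the constants because of the mass homomorphism. Its elements are smooth, and the operator $x\,\mathrm d/\mathrm dx$ preserves it. By the Cayley--Hamilton theorem, $V$ is the solution space of $P(x\,\mathrm d/\mathrm dx)\varphi=0$ for a real polynomial $P$ of degree $\dim V$.

Second, if $V=\operatorname{span}\{1,x\}$, then $\xi(x)=e_0+xe_1$ for a basis $e_0,e_1$ of $\n_1$. Scaling by $c$ fixes $e_0$ and multiplies $e_1$ by $c$.

Third, suppose that a faithful representation of $\n$ sends each $\xi(x)$ to a superdiagonal matrix $N(x)$. It integrates to a faithful representation of $\exp\n$, which sends $\pi(F)$ to $\sum_k\OM_k^N(F)/k!$. The summands lie on different diagonals, so $S$ is equivalent to the ordered moments of $N$.

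\begin{proof}[Proof of Proposition \ref{prop:small}]
Total income is an additive coordinate of $T$, so it extends to a continuous homomorphism $\G\to\R$. Hence $x\in V$. If $\dim V=3$, the roots of $P$ are $0$, $1$ and a real number $\alpha$, so $V=\operatorname{span}\{1,x,g_\alpha\}$.

For $d=2$, the sequence $(\dim\n_1,\dots,\dim\n_n)$ is $(2)$, $(3)$ or $(2,1)$. For $d=3$, it may also be $(4)$, $(3,1)$ or $(2,1,1)$. When $n=1$, the system is equivalent to the expectations of a basis of $V$. This gives the first two systems for $d=2$, and (a).

When $n=2$, the Lie bracket is a nonzero alternating form on a space of dimension two or three. So $[\xi(x),\xi(y)]$ is $\varphi(x)\psi(y)-\psi(x)\varphi(y)$ times a basis vector of $\n_2$, for independent $\varphi,\psi\in V$. Their span is the annihilator of the kernel of the form, so it is scale invariant. The second component of $\log\pi(F)$ is
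\[
\tfrac12\OM_2^\xi-\tfrac12(\OM_1^\xi)^2=\tfrac14\E\big[[\xi(X_{1:2}),\xi(X_{2:2})]\big].
\]
The sum of $\E[\varphi(X_{1:2})\psi(X_{2:2})]$ and $\E[\psi(X_{1:2})\varphi(X_{2:2})]$ is $2\E[\varphi(X)]\E[\psi(X)]$. Given the first component, the second is therefore equivalent to $\E[\varphi(X_{1:2})\psi(X_{2:2})]$. The case $(3,1)$ gives (b). In the case $(2,1)$ we may take $\varphi=1$ and $\psi=x$, and $\E[X_{2:2}]=\E[X]+\GD(X)$.

In the case $(2,1,1)$, the line $\n_3$ is spanned by $[e_0,[e_0,e_1]]$ and $[e_1,[e_0,e_1]]$. Scaling multiplies these by $c$ and $c^2$, so exactly one of them is zero. If the second is zero, the superdiagonal $(1,1,x)$ gives a faithful representation, and we obtain (c). If the first is zero, the superdiagonal $(x,x,1)$ gives one, and we obtain (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gini}]
If $n\le d-1$, the first alternative holds by Lemma \ref{lem:nilpotent}. Let $n=d$. Then $\dim\n_1=2$ and $\dim\n_k=1$ for $2\le k\le d$.

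By [D4] and Lemma \ref{lem:group}(ii), a shift by $c>0$ induces an endomorphism $\tau_c$ of $\n$ with $\tau_c\xi(x)=\xi(x+c)$. So $V$ is invariant under these shifts. It is spanned by $1$ and either a power of $x$ or $\log x$, and therefore $V=\operatorname{span}\{1,x\}$. Thus $\tau_ce_0=e_0+ce_1$ and $\tau_ce_1=e_1$. In particular, $\tau_c$ maps each $\n_k$ onto itself.

Define $e_{k+1}=[e_0,e_k]$ for $k\ge1$. We show that $e_k$ spans $\n_k$ for $2\le k\le d$. This is clear for $k=2$. Suppose that it holds for some $k<d$ and that $[e_0,e_k]=0$. Applying $\tau_1$ gives $[e_0+e_1,e_k]=0$. Then $\n_{k+1}=[\n_1,\n_k]=0$, a contradiction.

Scaling by $c$ multiplies each of $e_1,\dots,e_d$ by $c$. For $i,j\ge1$ it multiplies $[e_i,e_j]$ by $c^2$, although this element lies in the span of $e_2,\dots,e_d$. Hence $[e_i,e_j]=0$. With matrix units $E_{i,j}$, the assignment
\[
e_0\mapsto\sum_{i=1}^{d-1}E_{i,i+1},\qquad e_k\mapsto E_{d+1-k,\,d+1}\quad(1\le k\le d)
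\]
is therefore a faithful representation. It sends $\xi(x)$ to the matrix of Example \ref{ex:max}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choquet}]
The functional $\E[X_{k:k}]$ corresponds to $h(t)=1-(1-t)^k$. So the system \eqref{eq:max} proves sufficiency.

Conversely, let $\rho_h$ be a function of $S$. Let $F\in\M_{[1,2]}$, and let $s\ge0$ and $\lambda>0$ satisfy $s+\lambda\le1$. By [D2], $S(F)$ determines
\[
\rho_h\big((1-s-\lambda)\delta_1+\lambda F+s\delta_2\big)=h(1)+\int_1^2h\big(s+\lambda(1-F(x))\big)\,\mathrm dx.
\]
Let $U\subseteq C[0,1]$ be spanned by $1$ and all the functions $h(s+\lambda\,\cdot)$. Suppose that $\dim U\ge d+2$. Choose points $t_0>\dots>t_{d+1}$ at which the evaluations are linearly independent on $U$. For $w$ in the simplex of dimension $d+1$, let $F_w\in\M_{[1,2]}$ have survival function $t_0,\dots,t_{d+1}$ on consecutive subintervals of $[1,2)$ of lengths $w_0,\dots,w_{d+1}$. Then $S(F_w)$ determines $\sum_iw_ig(t_i)$ for all $g\in U$, and so it determines $w$. This gives a continuous injection of the simplex into $\R^d$, which is impossible. Hence $\dim U\le d+1$.

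The space $U$ is preserved by $g\mapsto g(s+\lambda\,\cdot)$. Averaging over $s$ against a smooth density supported in $(0,1-\lambda)$, and letting $\lambda\uparrow1$, shows that the smooth elements are dense in $U$. So all elements of $U$ are smooth. Differentiating in $s$ and in $\lambda$ shows that $U$ is preserved by $\mathrm d/\mathrm dt$ and by $t\,\mathrm d/\mathrm dt$. The first operator lowers the generalized eigenvalues of the second by one, so it is nilpotent on $U$. Thus $h^{(d+1)}=0$.
\end{proof}

\begin{proof}[Proof of the claims in Example \ref{ex:counter}]
The supremum defining $R$ is attained at a multiple of $\pi$. On a compact income range, $R$ is therefore a maximum of finitely many expectations of continuous functions, which gives [D1]. For $F\preceq G$,
\[
R(pF+(1-p)G)=\max\Big\{pR(F),\ p\int\sin x\,\mathrm dF(x)+(1-p)R(G)\Big\},
\]
which gives the forward implication in [D2].

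Suppose that $R$ is a function of $m$ sample representable functionals. Consider distributions with positive weights $w_0,\dots,w_{2m+1}$ at the points $\pi/2+j\pi$, and use $w_0,\dots,w_{2m}$ as coordinates. The $m$ functionals form a polynomial map $P$ of $w$, and
\[
R=\max_{0\le i\le m}\ell_i,\qquad \ell_i(w)=w_0-w_1+\dots+w_{2i}.
\]
Each $\ell_i$ is the unique maximum on a nonempty open set, as one sees by taking $w_{2i}$ and $w_{2i+1}$ close to $1/2$. Let $m'\le m$ be the maximal rank of $\mathrm dP$, which is attained on a dense open set. On the intersection of these two sets, the constant rank theorem puts $\mathrm d\ell_i$ in the row space of $\mathrm dP$. The minors of order $m'+1$ of $\mathrm d(P,\ell_i)$ are polynomials that vanish on an open set, so they vanish identically. At a point of maximal rank, the row space of $\mathrm dP$ then contains the $m+1$ independent covectors $\mathrm d\ell_i$, a contradiction.
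\end{proof}

\end{document}
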